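# Exact bilinear control of eddy current responses by smooth conductivities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conductivity of a nonmagnetic ball is used to control its complete exterior magnetic response in the time-harmonic eddy current model, at finitely many prescribed frequencies. The reference conductivity $w$ is smooth, radial and positive in the ball. It vanishes to infinite order at the surface, where its logarithmic derivative grows at most polynomially. The standard bump function is an example. We prove that every sufficiently small reciprocal perturbation of its response, measured with geometric weights in the multipole degrees, is attained exactly by a $C^\infty$ scalar conductivity that is close to $w$ and positive throughout the open ball. The construction also yields infinitely many such conductivities with the same response as $w$. Moreover, every conductor that equals $w$ near the surface has the same response at these frequencies as a smooth scalar one, even if its interior is discontinuous, anisotropic or governed by a passive nonlocal law.

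**Keywords:** eddy current equations, bilinear control, exact controllability, identification problem, nonuniqueness, Q-response.

**MSC 2020:** 35R30, 35Q61, 78A46, 93B05

## 1 Introduction

Let $B$ be the open unit ball of $\mathbb R^3$, and let $B_\rho$ be the concentric ball of radius $\rho$. A conductor in $B$ is excited at frequency $\omega>0$ by a divergence-free current $\mathbf j$ flowing outside $B$. With unit permeability, the eddy current equations [1] are

$$\operatorname{curl}\operatorname{curl}\mathbf y+\mathrm i\omega\sigma(\mathbf y+\nabla\varphi)=\mathbf j,\qquad \operatorname{div}\mathbf y=0\qquad\text{in }\mathbb R^3. \tag{1.1}$$

Here $\sigma\ge0$ is the conductivity and $u=\operatorname{curl}\mathbf y$ is the magnetic field.

Yousept [16] proposed to estimate and design $\sigma$ by treating it as a bilinear control. His admissible controls, $0\le\sigma\le\sigma_{\max}$, deliberately have no positive lower bound. We study two questions behind that approach: which fields can such controls produce exactly, and do these fields identify the control? Unlike [16], we retain the scalar potential $\varphi$, which enforces conservation of charge, and we observe the field outside the conductor for all exterior sources.

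These observations form an infinite matrix. Let $Y_\alpha$ be real orthonormal spherical harmonics of degrees $\ell_\alpha\ge1$. Let $e_\alpha$ be the divergence-free field of unit $L^2$-norm that is a multiple of $\nabla(|x|^{\ell_\alpha}Y_\alpha)$ in $B$ and of $\nabla(|x|^{-\ell_\alpha-1}Y_\alpha)$ outside. If $u^\alpha$ is the total field for the applied field $e_\alpha$, the *response* is

$$R_\sigma(\omega)=\Big(\int_{\mathbb R^3}(e_\alpha-u^\alpha)\cdot e_{\alpha'}\,dx\Big)_{\alpha,\alpha'}. \tag{1.2}$$

This matrix is complex symmetric by reciprocity. Up to normalization, it is the Q-response of geomagnetic sounding [11]. It determines the exterior magnetic field for every exterior source (Remark 5.1).

Throughout, we fix distinct frequencies $\omega_1,\dots,\omega_n>0$ and a radial function $w\in C^\infty(\mathbb R^3)$ with

$$w>0\ \text{ in }B,\qquad w=0\ \text{ outside }B,\qquad |\nabla w(x)|\le C(1-|x|)^{-\beta}w(x)\ \text{ in }B \tag{1.3}$$

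for some $C$ and $\beta$. Every positive multiple of $\exp(-1/(1-|x|^2))$ qualifies. We prove the following at these frequencies.

* **Local exact controllability** (Theorem 5.1). Let $\rho<1$. Add to each $R_w(\omega_j)$ a matrix $(\rho^{\ell_\alpha+\ell_{\alpha'}}Z_{j,\alpha\alpha'})$, where $Z_j$ is complex symmetric with small operator norm. The result is exactly the response of one smooth scalar conductivity, positive in $B$ and close to $w$. Hence reciprocity is the only constraint on such perturbations, although the data depend on four variables and the control on three. A sufficiently small central inclusion of any contrast can be hidden at the same time.
* **Smooth nonuniqueness** (Corollary 5.1). The function $w$ is a $C^\infty$-limit of other conductivities, positive in $B$, that have the same response.
* **Smooth replacement** (Theorem 5.2). Every conductor that equals $w$ near $\partial B$ has the response of a smooth scalar conductivity. For such conductors, even exact and complete data cannot establish the presence of a jump, a nonconducting region or anisotropy.

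Smooth isotropic coefficients of the nondegenerate Maxwell system are determined by boundary data at one frequency [14]. For the eddy current system with positive conductivity and both electric and magnetic boundary data, see [2]. Huang, Ren and Tang [11] ask whether the Q-response at one frequency determines a uniformly positive conductivity, and prove this for layered axisymmetric media. Corollary 5.1 shows that the answer is negative, even in $C^\infty$, once uniform positivity is weakened to positivity in the open ball. The nonuniqueness obtained in [6] from nonradiating sources concerns the induced source in a single experiment.

The closest counterexamples concern the Calderón problem. They use uniformly positive conductivities of low regularity [13, 17], unbounded conductivities, or smooth conductivities that vanish on an interior sphere [7]. Such a sphere stops a direct current, but it does not stop a magnetic field. Exact cloaking by changes of variables uses singular anisotropic media [10], and the isotropic version in [9] is approximate. We know of no earlier pair of smooth conductivities, both positive throughout $B$, with the same complete eddy current response.

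Several ideas in the proof have precedents. Nonlocal laws were obtained as limits of high-contrast media by Camar-Eddine and Seppecher [4, 5], and finite response matrices were synthesized by Milton and Seppecher [12]. Section 3 is a quantitative construction in that tradition. Exact exterior cancellation by structures that accumulate at a boundary goes back to Wolff [15]. In [7, Section 4], the Newtonian potential of one measure is matched by placing segments on successive spheres and sweeping the error outward. Our iteration has a similar geometry, but it must match an entire operator that depends nonlinearly on the control, with corrections summable in $C^\infty$. The main step is Lemma 4.1, where wires of only polynomial accuracy are tuned to prescribe a large block of a scattering matrix exactly.

Section 2 sets up the model. Section 3 constructs the wires, Section 4 treats a single layer, and Section 5 proves the theorems and discusses their limits.

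## 2 Notation and preliminaries

Let $X=\{u\in L^2(\mathbb R^3;\mathbb C^3):\operatorname{div}u=0\}$, with norm $\|\cdot\|$ and *bilinear* pairing $\langle u,v\rangle=\int u\cdot v$. Symmetry and the transpose $\top$ refer to this pairing and to the analogous one on $\ell^2$. Each $u\in X$ has a Coulomb potential $\mathbf y_u\in\dot H^1$ with $\|\nabla\mathbf y_u\|_{L^2}=\|u\|$. The map $u\mapsto\mathbf y_u|_B\in L^2(B)$ is compact.

A *law* is a bounded real symmetric operator $T$ on $X$. The operator $G_T=(1+\mathrm i\omega T)^{-1}$ is symmetric and satisfies

$$\|G_T\|\le1,\qquad \operatorname{Re}\langle G_Tf,\bar f\rangle=\|G_Tf\|^2,\qquad \|G_T-G_{T'}\|\le\omega\|T-T'\|. \tag{2.1}$$

A *passive law in $B_\rho$* is a law $N\ge0$ that annihilates all fields vanishing in $B_\rho$.

A *conductivity* is a bounded measurable field of real symmetric positive semidefinite matrices that vanishes outside $B$. Its law is defined, for real $u$, by

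$$\langle T_\sigma u,u\rangle=\inf_{\varphi\in C^\infty(\mathbb R^3)}\int|\sigma^{1/2}(\mathbf y_u+\nabla\varphi)|^2\,dx. \tag{2.2}$$

One may equally use $\varphi\in H^1_{\rm loc}(\mathbb R^3)$ and any other $L^2_{\rm loc}$-potential of $u$. Eliminating $\varphi$ from (1.1) gives the weak formulation

$$(1+\mathrm i\omega T_\sigma)u=f,$$

where $f$ is the field of $\mathbf j$ in free space.

**Lemma 2.1.** *(i) If $\sigma$ and $\sigma'$ have disjoint supports, then $T_{\sigma+\sigma'}=T_\sigma+T_{\sigma'}$.*

*(ii) Let $\operatorname{supp}\sigma$ lie in an open ball $B'\subset B$, and let $\eta>0$. There is $\kappa>0$ such that every scalar conductivity $\sigma'$ with $\sigma'\le\kappa$ in $B'$ satisfies*

$$\|T_{\sigma+\sigma'}-T_\sigma\|\le\eta+C\|\sigma'\|_\infty,$$

*with an absolute constant $C$.*

*Proof.* For (i), join the competitors in (2.2) by a cutoff. For (ii), note that $T_{\sigma+\sigma'}\ge T_\sigma$. By compactness, there are finitely many $\varphi_i\in C_c^\infty(B')$ such that, for each real unit vector $u$, one of them attains (2.2) up to $\eta/2$. For that function,

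$$\int\sigma'|\mathbf y_u+\nabla\varphi_i|^2\le C\|\sigma'\|_\infty+2\kappa\|\nabla\varphi_i\|_{L^2}^2.$$

Now choose $\kappa$ small. □

The same argument gives $T_{\sigma+\kappa1_B}\to T_\sigma$ in norm as $\kappa\downarrow0$. Our solutions are therefore the limits of those for uniformly positive conductors in $B$.

### 2.1 Multipole coordinates

Put $t=\log|x|$, $\hat x=x/|x|$, $\lambda_\alpha=\ell_\alpha+\frac12$ and

$$\Phi_\alpha=(\ell_\alpha(\ell_\alpha+1))^{-1/2}\,\hat x\times\nabla_{S^2}Y_\alpha.$$

Radial functions are also regarded as functions of $t$. By the poloidal–toroidal decomposition [3], every $u\in X$ has a unique potential

$$\sum_\alpha|x|^{-1/2}u_\alpha(t)\Phi_\alpha+g_u\hat x, \tag{2.3}$$

where $g_u$ has mean zero on spheres. The curls of the two terms give an orthogonal decomposition $u=u^{(1)}+u^{(2)}$, $X=X_1\oplus X_2$. Direct computation yields

$$\begin{aligned}\|u\|^2&=\sum_\alpha\int_{\mathbb R}\big(|u_\alpha'|^2+\lambda_\alpha^2|u_\alpha|^2\big)\,dt+\|u^{(2)}\|^2,\\ u\cdot\hat x&=-|x|^{-3/2}\sum_\alpha\sqrt{\ell_\alpha(\ell_\alpha+1)}\,u_\alpha Y_\alpha.\end{aligned} \tag{2.4}$$

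In particular, $\sum_\alpha|u_\alpha(t)|^2\le\|u\|^2$ for every $t$. Multiplying $g_u$ by a radial indicator function multiplies $u^{(2)}$ by the same function.

Define isometries $E_s:\ell^2\to X_1$ by

$$(E_sc)_\alpha(t)=(2\lambda_\alpha)^{-1/2}c_\alpha e^{-\lambda_\alpha|t-s|},\qquad\text{so that}\qquad (E_s^\top u)_\alpha=(2\lambda_\alpha)^{1/2}u_\alpha(s).$$

The columns of $E_0$ are the fields $e_\alpha$, which fixes their signs. The response of a law is

$$R_T=1-E_0^\top G_TE_0,$$

and $R_\sigma=R_{T_\sigma}$.

For $I,I'\subset\mathbb R$, we say that an operator is *carried by $(I,I')$* if it annihilates every $u$ such that all $u_\alpha$ vanish on $I$ and $u^{(2)}$ vanishes for $t\in I'$. By (2.3), $T_\sigma$ is carried by $(I,I)$ if $\sigma=0$ for $t\notin I$. For a radial scalar conductivity $v$, define the law $Q_v$ by

$$\langle Q_vu,u\rangle=\sum_\alpha\int e^{2t}v\,u_\alpha^2\,dt.$$

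**Lemma 2.2.** *(i) Suppose that $\sigma=0$ for $t\notin I'$ and that $\sigma$ equals a radial scalar $v$ for $t>s$. Then $T_\sigma-Q_{v1_{t>s}}$ is nonnegative and carried by $((-\infty,s],I')$.*

*(ii) Let $v$ be a radial scalar conductivity vanishing for $t\notin I'$, and let $T$ be a law carried by $(\mathbb R,\mathbb R\setminus I')$. Then $G_{T+T_v}=G_{T+Q_v}$ on $X_1$.*

*Proof.* On each sphere, the $\Phi_\alpha$ are orthogonal to radial fields and to gradients. Inserting (2.3) into (2.2) therefore splits off the form of $Q_{v1_{t>s}}$. What remains is a nonnegative infimum that involves the $u_\alpha$ only for $t\le s$, and $g_u$ only for $t\in I'$. This proves (i).

In (ii), the same argument shows that $T_v-Q_v$ is carried by $(\emptyset,I')$. Let $\mathcal Y\subset X_2$ consist of the fields supported where $t\in I'$. Then $T+Q_v$ annihilates $\mathcal Y$, and $T_v-Q_v$ annihilates $\mathcal Y^\perp\supset X_1$. Hence the two laws leave $\mathcal Y^\perp$ invariant and agree on it. □

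A law $T$ *agrees with $w$ beyond $s$* if $T-Q_w$ is carried by $((-\infty,s],\mathbb R)$. The associated radial equation is

$$-\xi''+\lambda_\alpha^2\xi+\mathrm i\omega e^{2t}w\,\xi=0. \tag{2.5}$$

Its solutions satisfy Kato's inequality $|\xi|''\ge\lambda_\alpha^2|\xi|$ in the distributional sense. Let $\xi_\alpha$ be the solution equal to $e^{-\lambda_\alpha t}$ for $t\ge0$. It follows that $e^{\lambda_\alpha t}|\xi_\alpha(t)|$ is nonincreasing. Gronwall's lemma, applied to the Volterra equation for $e^{\lambda_\alpha t}\xi_\alpha$, bounds this function uniformly in $\alpha$ and $t$. Thus $M(t,t')=\operatorname{diag}(\xi_\alpha(t')/\xi_\alpha(t))$ is well defined, and

$$|M(t,t')_{\alpha\alpha}|\le e^{-\lambda_\alpha(t'-t)}\quad(t\le t'),\qquad |\xi_\alpha(t)|\le Ce^{-\lambda_\alpha t}. \tag{2.6}$$

**Lemma 2.3.** *If $T$ and $T'$ agree with $w$ beyond $s$, then for $s\le t\le t'$,*

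$$E_{t'}^\top(G_{T'}-G_T)E_{t'}=M(t,t')\,E_t^\top(G_{T'}-G_T)E_t\,M(t,t').$$

*Proof.* Let $d=(G_{T'}-G_T)f$. Testing both state equations with elements of $X_1$ supported in $\{t>s\}$ shows that $d_\alpha$ solves (2.5) there. Being square integrable, it is a multiple of $\xi_\alpha$. Hence

$$E_{t'}^\top(G_{T'}-G_T)=M(t,t')E_t^\top(G_{T'}-G_T).$$

Combine this identity with its transpose. □

Given a symmetric target matrix $R^*$ at the frequency $\omega$, define the *mismatch*

$$D_T(t)=\operatorname{diag}(\xi_\alpha(t))\,(R^*-R_T)\operatorname{diag}(\xi_\alpha(t)),\qquad t\le0.$$

For $t\le t'\le0$ we have

$$D_T(t')=M(t,t')D_T(t)M(t,t'). \tag{2.7}$$

If $T$ and $T'$ agree with $w$ beyond $t$, Lemma 2.3 gives

$$D_{T'}(t)-D_T(t)=E_t^\top(G_{T'}-G_T)E_t. \tag{2.8}$$

## 3 Approximation by wires

A single insulated loop has a law that is almost of rank one. We need this fact with polynomial bounds.

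**Lemma 3.1.** *There are absolute constants $p$ and $C_m$ with the following property. Let $H\ge2$, and let $U\subset B$ be an open ball or spherical shell. Let at most $H$ fields $\psi_i\in C_c^\infty(U;\mathbb R^3)$ be given, with $\|\psi_i\|_{C^2}\le H$ and $\operatorname{dist}(\operatorname{supp}\psi_i,\partial U)\ge1/H$. Then there are nonnegative $\sigma_i\in C_c^\infty(U)$ with pairwise disjoint supports such that, for all real $u\in X$ and all $m\ge0$,*

$$\Big|\langle T_{\sigma_i}u,u\rangle-\Big(\int\psi_i\cdot u\Big)^2\Big|\le H^{-1}\|u\|^2,\qquad \|\sigma_i\|_{C^m}\le C_mH^{p(m+1)}.$$

*Proof.* Put $h=H^{-p_0}$, with a large absolute constant $p_0$, and $\iota=h^3$. We omit the index $i$ when treating one field, and write $b=\operatorname{curl}\psi$.

*Step 1: a closed walk.* To each oriented face of the lattice $h\mathbb Z^3$, with center $x$ and normal $\nu$, assign a nearest integer to $h\,\psi(x)\cdot\nu/\iota$. The boundary of this integer 2-chain is a cycle $c$. On an edge $e$ with midpoint $x_e$ and direction $\tau_e$, Taylor's formula gives

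$$\iota\,c(e)=h^2\,b(x_e)\cdot\tau_e+O(Hh^3).$$

Consider the closed lattice cubes meeting the connected set $\{x\in U:\operatorname{dist}(x,\partial U)\ge1/H\}$. Their edges form a connected graph that contains the support of $c$. Take $|c(e)|$ copies of each edge, directed according to the sign of $c(e)$, and one further copy in each direction. The resulting directed graph is connected and balanced, so it has an Euler circuit $\gamma$.

This circuit uses each lattice edge at most $CH/h$ times and has at most $CHh^{-4}$ steps. Riemann summation and counting give, for all Lipschitz fields $F$, all $x$ and all $\varrho>0$,

$$\begin{aligned}\Big|\iota\oint_\gamma F-\int b\cdot F\Big|&\le CHh\|F\|_{W^{1,\infty}},\\ \iota\operatorname{length}(\gamma\cap B(x,\varrho))&\le CH(\varrho^3+h^2\varrho).\end{aligned} \tag{3.1}$$

In particular, the total length $|\gamma|$ satisfies $\iota|\gamma|\le CH$.

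*Step 2: separation.* Number the vertices visited by all the circuits, with repetitions, as $v_1,\dots,v_N$. Put $g=h^7$, so that $Ng\le h^2$, and set $z_\nu=v_\nu+\nu g(1,1,1)$. Two points with different indices differ by at least $g$ in *each* coordinate.

Join each $z_\nu$ to its successor $z_{\nu^+}$ by three segments parallel to the $x_1$-, $x_2$- and $x_3$-axes, in that order. The two fixed coordinates of these segments come from the indices $(\nu,\nu)$, $(\nu^+,\nu)$ and $(\nu^+,\nu^+)$, respectively. For any two segments, some coordinate is fixed on both. Its two values come from the same index only if the segments coincide or are consecutive. All other pairs of segments are therefore at distance at least $g$.

Round each corner within distance $g/10$ by a scaled copy of one fixed smooth arc. We obtain disjoint smooth simple closed curves, again denoted by $\gamma$. The integral over each step changes by $O(h^2)\|F\|_{W^{1,\infty}}$, and (3.1) remains valid.

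At scale $g$, the curves locally look like a line or the fixed rounded corner. They therefore have disjoint tubular neighborhoods in $U$ of radius $2r$, where $r=c_0g$ and $c_0>0$ is absolute. In a tube, let $d(x)$ be the distance to $\gamma$, let $s(x)$ be the arc length parameter of the nearest point, and put $\tau=\gamma'(s(x))$. Then $\nabla s=|\nabla s|\tau$ and $\frac12\le|\nabla s|\le2$. The volume element is $|\nabla s|^{-1}dz\,ds$, where $z$ ranges over the normal disc and $|\nabla s|^{-1}=1-\gamma''(s)\cdot z$.

*Step 3: the current.* Fix an even $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\int_{\mathbb R^2}\chi(|z|)\,dz=1$, and put

$$\mathbf J=\iota r^{-2}\chi(d/r)\tau.$$

This field is divergence-free, because $\tau\cdot\nabla d=0$ and $\operatorname{div}\tau=\gamma''\cdot\nabla s=0$. On each normal disc, $r^{-2}\chi(d/r)|\nabla s|^{-1}dz$ is a probability measure. Hence $\|\mathbf J\|_{L^1}\le CH$, and (3.1) yields

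$$\Big|\int(\mathbf J-b)\cdot F\Big|\le CHh\|F\|_{W^{1,\infty}},\qquad \int_{B(x,\varrho)}|\mathbf J|\le CH(\varrho^3+h^2\varrho)\quad(\varrho\ge r).$$

Split the kernel $|x|^{-1}$ into $\min(|x|^{-1},h^{-1/4})$ and a remainder. The convolution of the first part with $\mathbf J-b$ has $W^{1,\infty}$-norm at most $CHh^{-1/2}$. By dyadic summation and $|\mathbf J|\le C\iota r^{-2}$, the convolution of the remainder with $|\mathbf J|+|b|$ is at most $CH(h^{1/2}+h^2\log(1/r))$. Thus $\|\mathbf J-b\|_{\dot H^{-1}}^2\le CH^2h^{1/2}$, and

$$\Big|\int\mathbf J\cdot\mathbf y_u-\int\psi\cdot u\Big|\le CHh^{1/4}\|u\|. \tag{3.2}$$

*Step 4: the conductivity.* Set

$$\sigma=\iota^2|\gamma|\,r^{-2}\chi(d/r)/|\nabla s|.$$

Then $\sigma\nabla s=\iota|\gamma|\mathbf J$ and $\int\sigma|\nabla s|^2=\iota^2|\gamma|^2$. In $L^2(\sigma\,dx)$, the field $\nabla s/(\iota|\gamma|)$ is thus a unit vector orthogonal to all gradients of single-valued functions. Consequently,

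$$\langle T_\sigma u,u\rangle=\Big(\int\mathbf J\cdot\mathbf y_u\Big)^2+\inf_{\kappa\in\mathbb R,\ \varphi}\int\sigma|\mathbf y_u-\kappa\nabla s-\nabla\varphi|^2. \tag{3.3}$$

Let $\tilde y(s)$ be the mean of $\mathbf y_u$ over $B(\gamma(s),r)$. The field

$$\nabla\big[\tilde y(s)\cdot(x-\gamma(s))\big]+(\tilde y(s)\cdot\tau)\nabla s=\tilde y(s)+\big[\tilde y'(s)\cdot(x-\gamma(s))\big]\nabla s$$

has the form $\kappa\nabla s+\nabla\varphi$ in the tube. Cut the tube into pieces of length comparable to $r$, and apply Poincaré's inequality on surrounding balls of radius $Cr$. These balls have bounded overlap, and $|\tilde y'|$ is bounded by the mean of $|\nabla\mathbf y_u|$. The field therefore differs from $\mathbf y_u$ by at most $Cr\|u\|$ in $L^2$ of the tube. The infimum in (3.3) is at most

$$C\iota^2|\gamma|\,\|u\|^2\le CHh^3\|u\|^2.$$

Together with (3.2), this bounds the total error by $CH^2h^{1/4}\|u\|^2$, which is at most $H^{-1}\|u\|^2$ for large $p_0$. Finally, scaling gives $\|\sigma\|_{C^m}\le C_mr^{-m-2}$. □

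**Corollary 3.1.** *Every passive law $N$ in $B_\rho$, $\rho\le1$, is a strong limit of laws $T_\sigma$ with $0\le\sigma\in C_c^\infty(B_\rho)$.*

*Proof.* The orthogonal projections onto $X$ of the fields in $C_c^\infty(B_\rho)$ are dense in the orthogonal complement of $\{u\in X:u=0\text{ in }B_\rho\}$. Compressions of $N$ to increasing finite-dimensional spans of real projections of this kind therefore converge strongly to $N$. The form of each compression is a finite sum of squares $(\int\psi\cdot u)^2$. Apply Lemma 3.1 with $H\to\infty$, and Lemma 2.1(i). □

## 4 Correction in a thin layer

We may assume that $\beta\ge3$ in (1.3) is an integer. For an integer $k$, put

$$t_k=-\frac1k,\qquad L=k^{2\beta+2},\qquad s_k=t_k+\frac1L,\qquad \delta=k^{-\beta},\qquad \eta_k=\exp(-k^{\beta+1}),$$

$$I=[t_k,s_k],\qquad I^+=[t_k-\delta,s_k+\delta],\qquad a=e^{2t_k}w(t_k),\qquad \hat w=e^{2t}w/a.$$

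From now on $k\ge k_0$, where $k_0$ is large. Both $k_0$ and the constants $C$ depend only on $w$ and the frequencies.

We have $I^+\subset(s_{k-1},t_{k+1})$. By (1.3), $\hat w\le C$ on $I^+$, and $\sup_I|\hat w-1|\to0$ as $k\to\infty$. Integrating (1.3) and using that $w$ vanishes to infinite order on $\partial B$, we also obtain

$$a\ge\exp(-Ck^\beta),\qquad a=O(k^{-m})\quad\text{for every }m. \tag{4.1}$$

Let $H=k^q$, with an integer $q$ to be fixed in Lemma 4.1, and put

$$\varepsilon_k=\frac1{12LH},\qquad I'=(t_k+2\varepsilon_k,\,s_k-2\varepsilon_k).$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define

$$\chi_k^-(t)=\chi\Big(\frac{t-t_k}{\varepsilon_k}\Big),\qquad \chi_k^+(t)=\chi\Big(\frac{s_k-t}{\varepsilon_k}\Big),\qquad v_k=w(1-\chi_k^--\chi_k^+).$$

We will remove $v_k$ from the conductor and place wires in the gap $\{t\in I'\}$.

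Write $E=E_{s_k}$ and $Q=Q_{w1_{I^+}}$. Let $P$ be the projection of $\ell^2$ onto the indices with $\ell_\alpha\le L$. Let $\mathcal N_j\subset X$ be the closed subspace of fields $u$ such that:

* $u^{(2)}=0$ for $t\in I'$;
* $u_\alpha=0$ on $I$ if $\ell_\alpha>L$;
* $u_\alpha$ solves (2.5) with $\omega=\omega_j$ in the interior of $I$ if $\ell_\alpha\le L$.

**Lemma 4.1.** *The integer $q$ can be chosen so that the following holds for $k\ge k_0$. Let $A_j=PA_jP$, $1\le j\le n$, be complex symmetric matrices with $\|A_j\|\le\eta_k^{1/2}$. Then there is $0\le\varsigma\in C_c^\infty(\{t\in I'\})$ with*

$$\|\varsigma\|_{C^m}\le C_m\,a\,k^{C(m+1)}\qquad(m\ge0) \tag{4.2}$$

*such that $K=T_\varsigma-Q_{v_k}$ has norm at most $a$, and $\mathcal K_j=\mathrm i\omega_jK(1+\mathrm i\omega_jG_Q(\omega_j)K)^{-1}$ satisfies*

$$\langle\mathcal K_ju,v\rangle=\langle A_jE^\top u,E^\top v\rangle\qquad\text{for all }u,v\in\mathcal N_j. \tag{4.3}$$

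*Proof. Step 1: solutions and dual functionals.* Let $p=(\alpha,\nu)$ with $\ell_\alpha\le L$ and $\nu\in\{0,1\}$. For $z\in\mathbb C$, let $u_p^z\in X_1$ have only the component $\alpha$. On $I$ this component solves

$$-\xi''+\lambda_\alpha^2\xi+z\hat w\xi=0,\qquad(\xi,L^{-1}\xi')(s_k)=(1-\nu,\nu).$$

On either side of $I$, it is extended continuously by a multiple of $e^{-\lambda_\alpha\operatorname{dist}(t,I)}$. Then $u_p^z=\sum_iz^iu_{p,i}$ is entire, has real coefficients, and has norm at most $k^C$ for $|z|\le1$.

We claim that there are real functionals $l_{p,i}(u)=\int\psi_{p,i}u_\alpha\,dt$, $0\le i<2n$, such that

$$l_{p,i}(u_{p',i'})=\delta_{pp'}\delta_{ii'}\qquad(0\le i'<2n), \tag{4.4}$$

where $\psi_{p,i}$ is smooth, is supported in the middle third of $I$, and has $C^2$-norm at most $k^C$.

To see this, rescale $I$ to unit length and put $\kappa=\lambda_\alpha/L\in[0,2]$. The rescaled components $U_{\nu,i}$ of $L^{2i}u_{p,i}$ satisfy

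$$(\partial^2-\kappa^2)U_{\nu,0}=0,\qquad(\partial^2-\kappa^2)U_{\nu,i}=\hat wU_{\nu,i-1},$$

with fixed Cauchy data. They depend continuously on $(\kappa,\hat w)\in[0,2]\times C^0$. For $\hat w=1$, the $4n$ functions with $i<2n$ are linearly independent on the middle third, as one sees by applying powers of $\partial^2-\kappa^2$. For each $\kappa$ we can thus choose $4n$ test functions with an invertible pairing matrix. The same test functions work, with a uniformly bounded inverse, near $(\kappa,1)$. A finite cover of $[0,2]$ and scaling back prove the claim.

*Step 2: a family of perturbations.* Let $c=(c_0,\dots,c_{2n-1})$ be a tuple of real symmetric matrices indexed by $p,p'$, and let $|c|$ be the largest modulus of its entries. Define the law $S(c)$ by

$$\langle S(c)u,u\rangle=\sum_{i<2n}\sum_{p,p'}c_{i,pp'}\,l_{p,i}(u)\,l_{p',0}(u).$$

Then $\|S(c)\|\le k^C|c|$. Polarization and (4.4) give, for $|z|\le1$,

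$$\langle S(c)u_p^z,u_{p'}^z\rangle=\sum_{i<2n}c_{i,pp'}z^i+z^{2n}O(k^C|c|), \tag{4.5}$$

where the $O$-term is holomorphic.

Using $4ll'=(l+l')^2-(l-l')^2$, write the form of $S(c)$ as $\sum_\mu\theta_\mu(c)\,l_\mu^2$. There are at most $k^C$ terms. The $l_\mu$ do not depend on $c$, and the $\theta_\mu$ are linear with $|\theta_\mu(c)|\le|c|$. For real $u$,

$$\sum_\mu l_\mu(u)^2\le k^C\sum_\alpha\int_Iu_\alpha^2\,dt.$$

If $\varrho=k^{-q_0}$ with $q_0$ large, the form

$$N_0(u)=\sum_\alpha\int_I\hat w\,u_\alpha^2\,dt-\varrho\sum_\mu l_\mu(u)^2$$

is therefore nonnegative and has norm at most $2$ on $L^2(I;\ell^2)$. For $|c|\le\varrho$, the form of $a^{-1}Q_{w1_I}+S(c)$ is

$$N_0+\sum_\mu(\varrho+\theta_\mu(c))\,l_\mu^2, \tag{4.6}$$

and all coefficients in this sum lie in $[0,2\varrho]$.

*Step 3: realization by wires.* Divide $I$ into $H$ equal intervals. On each of them, replace $u_\alpha$ by its mean against a rescaled fixed bump function supported in the middle third. Discard the components with $\ell_\alpha>H$, and call the result $\tilde u$. By (2.4),

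$$\|u-\tilde u\|_{L^2(I;\ell^2)}\le CH^{-1}\|u\|,\qquad\text{hence}\qquad|N_0(u)-N_0(\tilde u)|\le CH^{-1}\|u\|^2.$$

The expression $N_0(\tilde u)$ is a nonnegative form in at most $CH^3$ means, and its matrix has bounded norm. It is thus a sum of at most $CH^3$ squares of linear combinations of these means, with bounded coefficients.

By the second formula in (2.4), each of these combinations, and each $l_\mu$, has the form $\int\psi\cdot u$ with $\psi$ parallel to $\hat x$. The $C^2$-norms of the fields $\psi$ are polynomially bounded in $k$ and $H$. Their supports have $t$-distance at least $1/(6LH)$ from the complement of $I'$.

Apply Lemma 3.1 to all of them at once in $\{t\in I'\}$, with a sufficiently large power of $kH$ as parameter. Multiply each wire by $a$ times its coefficient in (4.6), where the wires for $N_0$ have coefficient $1$. Let $\varsigma(c)$ be their sum. It satisfies (4.2). The wires are disjoint and their geometry does not depend on $c$, so $K(c)=T_{\varsigma(c)}-Q_{v_k}$ is affine in $c$. Since $\|Q_{w1_I}-Q_{v_k}\|\le Ca\varepsilon_k$, the law $\hat K=K(c)/a$ satisfies

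$$\|\hat K-S(c)\|\le C/H\qquad(|c|\le\varrho). \tag{4.7}$$

*Step 4: exact tuning.* Put $\hat Q=Q/a$. Then $\|\hat Q\|\le C|I^+|\le\frac12$, and $\|\hat K\|\le\frac14$ if $q_0$ is large. The matrix

$$F_c(z)_{pp'}=\big\langle\hat K\big(1+z(1+z\hat Q)^{-1}\hat K\big)^{-1}u_p^z,\,u_{p'}^z\big\rangle$$

is symmetric, holomorphic for $|z|\le1$, real for real $z$, and continuous in $c$. By (4.5) and (4.7), its entries satisfy

$$F_c(z)=\sum_{i<2n}c_iz^i+z^{2n}O(k^C\varrho)+O\big(k^C(\varrho^2+H^{-1})\big),$$

with holomorphic $O$-terms.

Put $z_j=\mathrm i\omega_ja$. Let $\mathcal If$ be the coefficient tuple of the polynomial of degree less than $2n$ that interpolates $f$ at the nodes $\pm z_j$. These nodes tend to zero, so Hermite's contour formula [8] gives

$$|\mathcal If|\le C\sup_{|z|\le1}|f|$$

uniformly in $k$. With $\pi(z)=\prod_j(z^2-z_j^2)$, we have $\mathcal I(z^{2n}f)=\mathcal I((z^{2n}-\pi)f)$, which is bounded by $Ca\sup|f|$. The tuple $\mathcal IF_c$ is real and symmetric, and

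$$|\mathcal IF_c-c|\le k^C(a\varrho+\varrho^2+H^{-1}).$$

The exponent here does not depend on $q_0$ or $q$. Fix an integer $q_0$ that exceeds it and meets the earlier requirements, and set $q=2q_0$. By (4.1), the right-hand side is at most $\varrho/2$ for large $k$.

Let $c^*$ be the coefficient tuple of the real matrix polynomial of degree less than $2n$ whose value at $z_j$ is

$$\Big(z_j^{-1}\langle A_jE^\top u_p^{z_j},E^\top u_{p'}^{z_j}\rangle\Big)_{p,p'}$$

and whose value at $-z_j$ is the complex conjugate. Lagrange's formula and (4.1) give

$$|c^*|\le k^Ca^{-2n}\eta_k^{1/2}\le\varrho/2.$$

Thus $c\mapsto c^*+c-\mathcal IF_c$ maps $\{|c|\le\varrho\}$ continuously into itself. By Brouwer's theorem, $\mathcal IF_c=c^*$ for some $c$.

Since $z_jF_c(z_j)$ is the matrix of $\mathcal K_j$ on the fields $u_p^{z_j}$, this proves (4.3) on their span. Both $\mathcal K_j$ and $EA_jE^\top$ are symmetric and carried by $(I,I')$, so (4.3) holds on all of $\mathcal N_j$. □

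### 4.1 Reduction of the mismatch

Fix symmetric targets $R_1^*,\dots,R_n^*$. Bounds on the mismatch are understood to hold at each of the $n$ frequencies. The next lemma requires no bound on $\|T\|$.

**Lemma 4.2.** *Let $k\ge k_0$. Let $T$ be a law such that $T-Q_w$ is carried by $((-\infty,s_{k-1}],(-\infty,t_k+\varepsilon_k])$, and suppose that $\|D_T(t_k)\|\le\eta_k$. Then $\varsigma$ and $K$ in Lemma 4.1 can be chosen so that*

$$\|D_{T+K}(t_{k+1})\|\le\tfrac12\eta_{k+1}.$$

*Proof.* We suppress the frequency index and write $G=G_T$. Call a field *local* if its components are supported in $I^+$ and its $X_2$-part vanishes for $t\notin I'$. By assumption, $T-Q$ annihilates local fields.

*Step 1: choice of $A$.* Put $U=GEP$ and $g=PE^\top GEP$. For $c=Pc$, let $v$ arise from $E\bar c$ by multiplying its components by a cutoff that is supported in $I^+$ and equals $1$ at $s_k$. We may arrange $\|v\|\le C\delta^{-1}\|c\|$. Since $v$ is local,

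$$\|c\|^2=\langle Ec,v\rangle=\langle GEc,(1+\mathrm i\omega Q)v\rangle\le C\delta^{-1}\|c\|\,\|GEc\|.$$

By (2.1), $\operatorname{Re}\langle gc,\bar c\rangle\ge C^{-1}\delta^2\|c\|^2$. Hence $g$ is invertible on the range of $P$, and

$$A=g^{-1}PD_T(s_k)Pg^{-1}$$

is symmetric with $\|A\|\le k^C\eta_k\le\eta_k^{1/2}$. Apply Lemma 4.1 to these $n$ matrices.

*Step 2: the reflected fields almost belong to $\mathcal N$.* Let $W=G-G_Q$ and $d=Wf$. The field

$$(1+\mathrm i\omega Q)d=-\mathrm i\omega(T-Q)Gf$$

is orthogonal to all local fields. Thus $d^{(2)}=0$ for $t\in I'$, and each $d_\alpha$ solves (2.5) in $I^+$.

Let $\zeta$ be a cutoff equal to $1$ on $I$, supported within distance $\delta/2$ of $I$, with $|\zeta'|\le C/\delta$. Kato's inequality and the maximum principle give

$$|d_\alpha|\le e^{-\lambda_\alpha\delta/2}\sum_{t\in\partial I^+}|d_\alpha(t)|\qquad\text{on }\operatorname{supp}\zeta.$$

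Testing (2.5) with $\zeta^2\bar d_\alpha$ and taking real parts, we get

$$\int\big(|(\zeta d_\alpha)'|^2+\lambda_\alpha^2|\zeta d_\alpha|^2\big)\,dt=\int|\zeta'|^2|d_\alpha|^2\,dt.$$

Subtracting $\zeta d_\alpha$ from every component with $\ell_\alpha>L$ turns $d$ into an element of $\mathcal N$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$. Since $L\delta=k^{\beta+2}$,

$$\|(1-\Pi)W\|\le k^Ce^{-L\delta/2}\le\eta_k^2. \tag{4.8}$$

The range of $G_QEP$ lies in $\mathcal N$, because $Q$ does not mix the components. Hence also $\|(1-\Pi)U\|\le\eta_k^2$.

*Step 3: cancellation.* Put $\mathcal T=\mathrm i\omega K(1+\mathrm i\omega GK)^{-1}$. The resolvent identities give

$$G_{T+K}=G-G\mathcal TG,\qquad \mathcal K-\mathcal T=\mathcal KW\mathcal T=\mathcal TW\mathcal K.$$

Therefore $\mathcal T=\mathcal K-\mathcal KW'\mathcal K$, where $W'=W-W\mathcal TW$. All these operators are symmetric and uniformly bounded. By (4.8),

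$$W'=\Pi W'\Pi^\top+O(\eta_k^2).$$

Moreover, (4.3) says that $\Pi^\top\mathcal K\Pi=\Pi^\top EAE^\top\Pi$. Inserting these relations and $U=\Pi U+O(\eta_k^2)$, we find

$$U^\top\mathcal TU=gAg+O(\|A\|^2+\eta_k^2)=PD_T(s_k)P+O(k^C\eta_k^2).$$

Now (2.8) gives $\|PD_{T+K}(s_k)P\|\le k^C\eta_k^2$ and $\|D_{T+K}(s_k)\|\le3$. As $t_{k+1}-s_k\ge\delta$, it follows from (2.6) and (2.7) that

$$\|D_{T+K}(t_{k+1})\|\le k^C\eta_k^2+6e^{-L\delta}.$$

This is at most $\frac12\eta_{k+1}$ for large $k$. □

## 5 Exact controllability

We call a conductivity $\sigma_k$ *of stage $k$* if it equals $w\chi_k^-$ for $t>s_{k-1}$. With it we associate the law

$$T_k=T_{\sigma_k}+Q_{w(1-\chi_k^-)}.$$

By Lemma 2.2(i), $T_k-Q_w$ is carried by $((-\infty,s_{k-1}],(-\infty,t_k+\varepsilon_k])$, as required in Lemma 4.2.

**Proposition 5.1.** *Let $k_1\ge k_0$, and let $\sigma_{k_1}$ be of stage $k_1$ with $\|D_{T_{k_1}}(t_{k_1})\|\le\eta_{k_1}$. Then there is a scalar $\sigma^\sharp\in C^\infty(\mathbb R^3)$, positive for $t_{k_1}<t<0$ and zero elsewhere, such that*

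$$R_{\sigma_{k_1}+\sigma^\sharp}(\omega_j)=R_j^*,\qquad j=1,\dots,n.$$

*The function $p=\sigma^\sharp-w(1-\chi_{k_1}^-)$ is not identically zero, and $\|p\|_{C^m}\le C_m/k_1$ for every $m$.*

*Proof.* Suppose that $\sigma_k$ is of stage $k$ and $\|D_{T_k}(t_k)\|\le\eta_k$. Take $\varsigma_k$ and $K$ from Lemma 4.2. Fix a smooth radial function $0\le\phi_k\le\min(1,w/2)$ that is positive exactly for $t_k<t<s_k$. For $0\le\kappa_k\le1$, the conductivity

$$\sigma_{k+1}=\sigma_k+\varsigma_k+w\chi_k^+\chi_{k+1}^-+\kappa_k\phi_k$$

is of stage $k+1$.

The first three terms have disjoint supports, and

$$w\chi_k^+\chi_{k+1}^-+w(1-\chi_{k+1}^-)=w(1-\chi_k^-)-v_k.$$

For $\kappa_k=0$, Lemmas 2.1(i) and 2.2(ii) therefore show that $T_{k+1}$ has the same response as $T_k+K$. By Lemma 2.1(ii), (2.1) and (2.8), the bound

$$\|D_{T_{k+1}}(t_{k+1})\|\le\eta_{k+1}$$

holds for all sufficiently small $\kappa_k>0$.

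Choose such a $\kappa_k$ with $\kappa_k\|\phi_k\|_{C^k}\le2^{-k}$. Require also that it not exceed the number $\kappa$ given by Lemma 2.1(ii) for $\sigma_k$, the ball $B_k'=\{t<t_k+2\varepsilon_k\}$ and $\eta=1/k$. This completes the induction.

Let $\sigma=\lim\sigma_k$ and $\sigma^\sharp=\sigma-\sigma_{k_1}$. The function $\sigma^\sharp$ is positive on each $(t_k,s_k)$ and equals $w$ on each $[s_k,t_{k+1}]$, for $k\ge k_1$. Moreover,

$$p=\sum_{k\ge k_1}(\varsigma_k-v_k+\kappa_k\phi_k).$$

All derivatives of $w$ vanish to infinite order on $\partial B$, while $1/\varepsilon_k$ is polynomial in $k$. Together with (4.1) and (4.2), this bounds the $C^m$-norm of the $k$th term by $C_mk^{-2}$. Hence $p$ is smooth and satisfies the stated estimate. At $t=t_{k_1}+2\varepsilon_{k_1}$ we have $p\le-w/2<0$.

Finally, $\sigma-\sigma_k$ is nonnegative, tends to zero uniformly, and equals $\kappa_k\phi_k$ in $B_k'$. By the choice of $\kappa_k$,

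$$\|T_\sigma-T_k\|\le\frac1k+C\|\sigma-\sigma_k\|_\infty+\|Q_{w(1-\chi_k^-)}\|\longrightarrow0.$$

Since $\|R_j^*-R_{T_k}(\omega_j)\|\le\eta_k$ by (2.6) and (2.7), we conclude that $R_\sigma(\omega_j)=R_j^*$. □

In what follows, $\rho^\Lambda=\operatorname{diag}(\rho^{\ell_\alpha})$.

**Theorem 5.1.** *Let $w$ satisfy (1.3), and let $\omega_1,\dots,\omega_n>0$ be distinct. For every $\rho\in(0,1)$, $m\in\mathbb N$ and $\varepsilon>0$, there are $r\in(0,\rho)$ and $\varepsilon_*>0$ with the following property.*

*Let $\sigma_0$ be any conductivity that equals $w$ outside $B_r$, for instance $w$ itself. Let $Z_1,\dots,Z_n$ be complex symmetric operators on $\ell^2$ with $\|Z_j\|\le\varepsilon_*$. Then there is a nonzero real $p\in C^\infty(\mathbb R^3)$, supported in $\{\rho\le|x|\le1\}$, such that $\|p\|_{C^m}\le\varepsilon$, $w+p>0$ in $B$, and*

$$R_{\sigma_0+p}(\omega_j)=R_w(\omega_j)+\rho^\Lambda Z_j\rho^\Lambda,\qquad j=1,\dots,n.$$

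*Proof.* Take the right-hand sides as targets. Fix $k\ge k_0$ with $s_{k-1}>\log\rho$ and $C_m/k\le\varepsilon$. By (2.6),

$$\|D_{T_w}(t_k)\|\le C\varepsilon_*. \tag{5.1}$$

The conductivity $\sigma_k=\chi_k^-\sigma_0$ is of stage $k$. By Lemma 2.2(i), both $T_k$ and $T_w$ agree with $w$ beyond $\log r$. Since $\lambda_\alpha\ge3/2$, Lemma 2.3, (2.6) and (2.8) give

$$\|D_{T_k}(t_k)\|\le C\varepsilon_*+2(re^{-t_k})^3.$$

This is at most $\eta_k$ for small $\varepsilon_*$ and $r$, independently of $\sigma_0$. Apply Proposition 5.1, and note that $\sigma_k+\sigma^\sharp=\sigma_0+p$ and $w+p=w\chi_k^-+\sigma^\sharp$. □

**Corollary 5.1.** *Let $w$ satisfy (1.3), and let $\omega_1,\dots,\omega_n>0$. There are scalar conductivities $\sigma^i\in C^\infty(\mathbb R^3)$, positive in $B$ and different from $w$, such that $\sigma^i\to w$ in $C^\infty$ and*

$$R_{\sigma^i}(\omega_j)=R_w(\omega_j)\qquad\text{for all }i\text{ and }j=1,\dots,n.$$

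*Proof.* Use Theorem 5.1 with $\sigma_0=w$, $Z_j=0$, $m=i$ and $\varepsilon=1/i$. □

If $\sigma_{\max}>\max w$, these conductivities satisfy the control constraints of [16] for large $i$. The next theorem allows an arbitrary interior, at the price of giving no a priori upper bound on the control.

**Theorem 5.2.** *Let $w$ satisfy (1.3), let $\omega_1,\dots,\omega_n>0$ be distinct, and let $\rho\in(0,1)$. There is $\varepsilon_*>0$ with the following property.*

*Let $\sigma_0$ be a conductivity that equals $w$ outside $B_\rho$, let $N$ be a passive law in $B_\rho$, and let $Z_1,\dots,Z_n$ be complex symmetric with $\|Z_j\|\le\varepsilon_*$. Then there is a scalar conductivity $\sigma\in C^\infty(\mathbb R^3)$, positive in $B$, such that*

$$R_\sigma(\omega_j)=R_{T_{\sigma_0}+N}(\omega_j)+\rho^\Lambda Z_j\rho^\Lambda,\qquad j=1,\dots,n.$$

*Proof.* Put $T^*=T_{\sigma_0}+N$ and $\tau=\log\rho$, and take the right-hand sides as targets. Fix $k\ge k_0$ with $s_{k-1}>\tau$. As in (5.1), we can choose $\varepsilon_*$, independently of $T^*$, so that $\|D_{T^*}(t_k)\|\le\eta_k/2$. By (2.8) and Proposition 5.1, it suffices to find a smooth scalar $\sigma_k$ of stage $k$, positive for $|x|\le e^{t_k}$, with

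$$\|E_{t_k}^\top(G_{T_k}-G_{T^*})E_{t_k}\|<\eta_k/2. \tag{5.2}$$

Let $Q^*=Q_{w1_{t>\tau}}$. By Lemma 2.2(i), $N_1=T^*-Q^*$ is nonnegative and carried by $((-\infty,\tau],\mathbb R)$. Choose a real isometry $V$ of $X$ that is the identity on $X_1$ and maps $X_2$ into its infinite-dimensional subspace of fields supported in $\overline{B_\rho}$.

If $u=0$ in $B_\rho$, then $V^\top u=u^{(1)}$, whose components vanish for $t\le\tau$. Hence $N_2=VN_1V^\top$ is a passive law in $B_\rho$. Since $(N_2+Q^*)V=VT^*$ and $VE_t=V^\top E_t=E_t$, we have

$$E_t^\top G_{N_2+Q^*}E_t=E_t^\top G_{T^*}E_t\qquad\text{for all }t.$$

By Corollary 3.1, there are $0\le\sigma^i\in C_c^\infty(B_\rho)$ with $T_{\sigma^i}\to N_2$ strongly. Choose smooth radial cutoffs $0\le\zeta_i\le1$ that equal $1$ outside $B_\rho$ and vanish on open balls containing $\operatorname{supp}\sigma^i$, with radii tending to $\rho$. The conductivities

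$$\sigma^i+w\zeta_i\chi_k^-$$

are smooth and of stage $k$. Denote their associated laws by $T_k^i$.

By Lemmas 2.1(i) and 2.2(ii), $G_{T_k^i}$ coincides on $X_1$ with $G_{T_{\sigma^i}+Q_{w\zeta_i}}$. The latter converges strongly to $G_{N_2+Q^*}$. Thus

$$E_\tau^\top(G_{T_k^i}-G_{T^*})E_\tau\to0\qquad\text{strongly}.$$

Both laws agree with $w$ beyond $\tau$, and $M(\tau,t_k)$ is compact. Lemma 2.3 therefore gives convergence in norm at $t_k$, so (5.2) holds for large $i$.

Finally, add a small positive multiple of a smooth function that is positive in $B_\rho$ and zero elsewhere. By Lemma 2.1(ii), this preserves (5.2), and it provides the required positivity. □

**Remark 5.1.** Equal responses give equal magnetic fields outside $B$ for all exterior sources. Indeed, (2.4) gives

$$X=X^{\rm in}\oplus\operatorname{Ran}E_0\oplus X^{\rm out},$$

where the fields in $X^{\rm in}$ vanish outside $B$ and those in $X^{\rm out}$ vanish in $B$. The field $f$ of an exterior source is orthogonal to $X^{\rm in}$. The symmetric operator $G_{T_{\sigma'}}-G_{T_\sigma}$ annihilates $X^{\rm out}$. If $R_{\sigma'}=R_\sigma$, it therefore maps $f$ into $X^{\rm in}$.

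The same conclusion holds in a bounded domain $\Omega\supset\overline B$ with $\mathbf y\times\mathbf n=0$ on $\partial\Omega$ and a permeability $\mu$ as in [16], provided that $\mu=1$ in $B$. Extend the magnetic field $u$ for $\sigma$ by zero. Then $f=(1+\mathrm i\omega T_\sigma)u$ is orthogonal to $X^{\rm in}$. Hence $u'=G_{T_{\sigma'}}f$ equals $u$ outside $B$. Since $(\mu^{-1}-1)u'=(\mu^{-1}-1)u$, the field $u'$ solves the problem in $\Omega$ for $\sigma'$.

**Remark 5.2.** For the smooth conductivities constructed above and exterior sources, elliptic regularity shows that (1.1) holds classically in $B$. The magnetic energy and the Joule loss are finite. We do not claim that the electric field is square integrable up to $\partial B$ without the weight $\sigma$, and we make no assertion about the Maxwell system with displacement current.

The controls depend on the prescribed frequencies, and their smoothness relies on the infinite-order vanishing of $w$ at the surface. Uniqueness from a whole band of frequencies, and the question of [11] for uniformly positive conductivities, are not decided here.
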